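# Global Convergence of Neural Network Training for Forward–Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural network approach to forward–inverse problems, a network and the unknown parameters of a differential equation are trained together on the residual and on finitely many point observations. We determine what this training converges to, for semilinear parabolic equations and wide networks with one hidden layer. Suppose that the parameters enter the equation affinely and are identifiable, and that the observations are exact, sufficiently numerous and well spread. We prove that gradient descent then recovers the solution and the parameters from every initial guess, even when the classical least-squares functional has spurious local minima. For arbitrary observations in two or three space dimensions, the infimum of the loss is zero at every parameter value. We show that gradient descent nevertheless selects critical points of an explicit finite-dimensional functional, and we find the exact asymptotics of the loss. Together these results give global convergence under small noise, without regularization or early stopping.

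## 1. Introduction

Jo, Son, Hwang and Kim [1] proposed to replace the two steps of classical parameter estimation, solving the equation and fitting its parameters, by a single run of gradient descent. Their main theoretical question was whether this returns the correct solution and parameters. They studied it under the assumption that the loss tends to zero.

That assumption cannot settle the question. For the two-dimensional heat equation, one of their test cases, the loss can be made arbitrarily small at *any* parameter value (Lemma 3.6). If the method works, the reason must lie in the training dynamics.

We prove three results on these dynamics, in the limit of large width.

1. **Global recovery (Theorem 3.1).** Let the parameters enter affinely and be identifiable. A fixed, sufficiently large and well-spread set of exact observations makes gradient descent converge to the true solution and parameters from every initial guess. No assumption is made on the optimization landscape.
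2. **Selection (Theorem 3.2).** For arbitrary observations $(z_i,y_i)$, the network interpolates the data, and the parameters approach critical points of
$$\Psi(p)=\sum_i\sqrt{\det A_p(z_i)}\,\big(u_p(z_i)-y_i\big)^2$$
along a set of iterations of density one. Here $u_p$ is the solution and $A_p$ is the diffusion matrix.
3. **Small noise (Theorem 3.3).** If the data in the first result are slightly perturbed, the parameters converge from every initial guess to the global minimizer of $\Psi$.

The rest of this section reviews earlier work and formulates the problem. Section 2 describes the network and its training, Section 3 contains the theorems and proofs, Section 4 gives examples, and Section 5 concludes.

### 1.1. Background

Joint training of a network and model parameters was popularized by Raissi *et al.* [2]. Convergence of training is mostly studied in the wide-network limit [3, 4]. In that limit, Jiang *et al.* [5] treated linear forward problems. Sirignano *et al.* [6] treated semilinear elliptic forward problems, and Step 2 of our Theorem 3.2 adapts their analysis of stationary points. For inverse problems, Atchadé and Mukherjee [7] give statistical guarantees for estimators defined by minimization, and [8] analyzes gradient descent for a wave source problem through positivity of a Gram matrix.

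Joint training is a form of the all-at-once Landweber iteration of Kaltenbacher [9], discretized with networks in [10]. Its convergence theory rests on the tangential cone condition of Hanke *et al.* [11], which is verified for parabolic problems in [12]. We use the telescoping argument of [11]. The new point is that an approximate cone condition holds along the whole trajectory, from any initial guess and with finitely many point values.

Van Leeuwen and Herrmann [13] proposed that penalizing the equation, instead of solving it, can avoid local minima. Symes [14] showed that it need not do so, by analyzing the parameter-dependent weighted misfit that results from eliminating the state.

The collapse of point constraints into spikes is known from semi-supervised learning [15], and overfitting of physics-informed losses is studied in [16]. We also borrow two general ideas: gradient descent can select a limit when the loss has no minimizer [17], and $k$ steps resemble a ridge penalty of size $1/k$ [18]. To our knowledge, neither the global recovery theorem nor the selection theorem was known.

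### 1.2. Problem formulation

Let $d\le3$. The domain $\Omega\subset\mathbb R^d$ is either smooth and bounded, with a smooth defining function $b$ that is positive inside, or it is $(0,1)^d$ with $b=\prod_jx_j(1-x_j)$. Put $Q=(0,T)\times\Omega$ and $z=(t,x)$. The equation is
$$L_pu:=M_pu+g_p(z,u)=0\ \text{ in }Q,\qquad u(0,\cdot)=f,\qquad u=0\ \text{ on }(0,T)\times\partial\Omega,\tag{1.1}$$
where $M_p=\partial_t-A_p(z):D_x^2+B_p(z)\cdot\nabla_x$. The parameter lies in a compact box $P\subset\mathbb R^r$, contained in the interior of a compact box $P'$. We assume:

**(H1)** $A,B,g$ are smooth on $P'\times\bar Q\times\mathbb R$, and $A$ is symmetric positive definite. Moreover $\partial_ug\ge-C$ and $|\partial_p^\alpha\partial_u^jg|\le C_{\alpha,j}(1+|u|)^{\max(3-j,0)}$.

**(H2)** Problem (1.1) has a solution $u_p$, and $(p,z)\mapsto u_p(z)$ is smooth on $P'\times\bar Q$.

Thus $u_p=b\varphi_p$, and we extend $\varphi_p$ smoothly to $\mathbb R^{d+1}$ with support in a fixed compact set. The observations are values $y_i\in\mathbb R$ at distinct points $z_i=(t_i,x_i)\in Q$, $1\le i\le n$.

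## 2. Methodology

### 2.1. Network architecture

With $\bar z=(z,1)$, the network of even width $m$ is
$$u^m(z)=\frac{b(x)}{\sqrt m}\sum_{j=1}^ma_j\,\sigma(w_j\cdot\bar z).$$
Initially $a_{2j-1}=-a_{2j}=1$, and the vectors $w_{2j-1}=w_{2j}$ are drawn independently from a law $\mu$. The initial output is therefore zero. We allow two choices.

**(A)** $\sigma$ is $\tanh$, the logistic sigmoid or $\sin$, and $\mu$ is uniform on a cube centered at $0$. In this case set $\beta=1$.

**(B)** $\sigma=\sin$ and $w=(w',w_0)$. The frequency $w'$ has density $\rho\propto e^{-|w'|^\beta}$ with $0<\beta<1$, and the bias $w_0$ is independent and uniform on $[-\pi,\pi]$.

### 2.2. Loss function

Define
$$Loss_{Forward}(u,p)=\|L_pu\|_{L^2(Q)}^2+\|u(0)-f\|_{H^1(\Omega)}^2,$$
$$Loss_{Total}(u,p)=Loss_{Forward}(u,p)+\sum_{i=1}^n(u(z_i)-y_i)^2.$$
This is the loss of [1] in the form required by the energy estimate in their Theorem 3.3: the factor $b$ enforces the boundary condition, and the initial error is measured in $H^1$. We write $Loss_{Total}=\|F\|^2$, where $F(u,p)=\big(L_pu,\ u(0)-f,\ (u(z_i)-y_i)_i\big)$.

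**Algorithm 1 (Training).** Choose $p_0\in P$ and a step size $\eta>0$. At each iteration, take one gradient step of size $\eta$ for $Loss_{Total}$ in all the variables $(a_j,w_j,p)$, and project $p$ onto $P$.

To describe the wide limit, put $\mathcal H=L^2(\mu;\mathbb R^{d+3})$ and
$$\Phi(z,w)=\big(\sigma(w\cdot\bar z),\ \sigma'(w\cdot\bar z)\bar z\big),\qquad \mathcal T_0\theta=\int\Phi(\cdot,w)\cdot\theta(w)\,d\mu,\qquad\mathcal T=b\,\mathcal T_0 .$$
The map $\mathcal T:\mathcal H\to C^2(\bar Q)$ is bounded. Let $\mathcal L(\theta,p)=Loss_{Total}(\mathcal T\theta,p)$, $\theta_0=0$, and
$$\theta_{k+1}=\theta_k-\eta\nabla_\theta\mathcal L(\theta_k,p_k),\qquad p_{k+1}=\Pi_P\big(p_k-\eta\nabla_p\mathcal L(\theta_k,p_k)\big).\tag{2.1}$$
Write $u_k=\mathcal T\theta_k$, $\Theta_k=(\theta_k,p_k)$, $\mathcal L_k=\mathcal L(\Theta_k)$ and $D_k=\|\Theta_{k+1}-\Theta_k\|$. The following is the usual linearization [3, 4].

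**Proposition 2.1.** For each $k$, the iterates $(u_k^m,p_k^m)$ of Algorithm 1 converge almost surely to $(u_k,p_k)$ in $C^2(\bar Q)\times P$ as $m\to\infty$.

*Proof.* Let a superscript $0$ mark initial values, and let $\vartheta_{j,k}=\sqrt m\,\big(a_j-a_j^0,\ a_j^0(w_j-w_j^0)\big)$ at step $k$. We show by induction that $\theta_k$ has polynomial growth, that $p_k^m\to p_k$, and that
$$|\vartheta_{j,k}-\theta_k(w_j^0)|\le o(1)\,(1+|w_j^0|)^{C_k}\quad\text{uniformly in }j.$$
Assume this at step $k$. All derivatives of $\sigma$ are bounded and $\mu$ has all moments. Taylor's formula therefore gives $u_k^m=m^{-1}\sum_jb\Phi(\cdot,w_j^0)\cdot\vartheta_{j,k}+o(1)$ in $C^2$, and this tends to $u_k$ by the law of large numbers. The update is
$$\vartheta_{j,k+1}=\vartheta_{j,k}-\eta\,\partial_uLoss_{Total}(u_k^m,p_k^m)\big[b\Phi(\cdot,w_j^0)+O(m^{-1/2}(1+|w_j^0|)^C)\big].$$
Since $Loss_{Total}$ is continuously differentiable on $C^2\times P'$, comparison with (2.1) gives the claim at step $k+1$. ∎

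All results below concern (2.1). They describe Algorithm 1 as first $m\to\infty$ and then $k\to\infty$.

## 3. Theoretical result

We first collect estimates for the forward problem and the network, and then turn to the inverse problem. Throughout, $\Lambda$ is a large parameter, and $O(\Lambda^{-\infty})$ means $O(\Lambda^{-K})$ for every $K$.

### 3.1. Forward problem

Let $W=H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)$. We use the following standard facts.

- The map $v\mapsto(M_pv,v(0))$ is an isomorphism $W\to L^2(Q)\times H_0^1(\Omega)$, uniformly in $p$. This follows from the energy method [19, §7.1] and elliptic $H^2$ regularity, which also holds on convex domains [20, Theorem 3.2.1.2].
- $W\subset C([0,T];H_0^1)$, and $W\subset L^\infty_tL^6_x\cap L^2_tL^\infty_x\subset L^8(Q)$. Hence $W$ embeds compactly in $L^6(Q)$.
- The space $b\,C^\infty(\bar Q)$ is dense in $W$, because every Dirichlet eigenfunction is $b$ times a smooth function.

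**Lemma 3.1.** Let $u\in W$ and $s=Loss_{Forward}(u,p)^{1/2}$. Then $\|u-u_p\|_W\le C(s+s^3)$. Moreover, $v\mapsto(M_pv+\partial_ug_p(u)v,\ v(0))$ is an isomorphism $W\to L^2\times H_0^1$.

*Proof.* The function $v=u-u_p$ satisfies $M_pv+g_p(u)-g_p(u_p)=L_pu$. Multiply by $v^3$, and use $\partial_ug\ge-C$ and Gronwall's inequality. This gives
$$Z:=\sup_t\|v^2\|_{L^2(\Omega)}^2+\|\nabla_x(v^2)\|_{L^2(Q)}^2\le C\big(s^4+s\|v\|_{L^6(Q)}^3\big).$$
The inequality $\|h\|_{L^3}^2\le C\|h\|_{L^2}\|h\|_{H^1}$, applied to $h=v^2$, gives $\|v\|_{L^6(Q)}^4\le CZ$. Hence $\|v\|_{L^6}\le Cs$. As $|g_p(u)-g_p(u_p)|\le C(|v|+|v|^3)$, the first claim follows from the linear isomorphism.

Multiplication by $\partial_ug_p(u)\in L^3$ is compact from $W$ to $L^2$. The linearized map is therefore Fredholm of index zero. It is injective by the $L^2$ energy estimate. ∎

**Lemma 3.2.** Given the points $z_i$ and a bound on the $y_i$, there is $\eta_0\in(0,1]$ with the following property. For $\eta\le\eta_0$, $p_0\in P$ and every $\Theta^*\in\mathcal H\times P$,
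$$2\eta\langle\nabla\mathcal L(\Theta_k),\Theta_k-\Theta^*\rangle\le\|\Theta_k-\Theta^*\|^2-\|\Theta_{k+1}-\Theta^*\|^2+2\eta(\mathcal L_k-\mathcal L_{k+1}).\tag{3.1}$$
In particular,
$$D_k^2\le2\eta(\mathcal L_k-\mathcal L_{k+1}),\qquad\|\theta_k\|^2\le2\eta k\mathcal L_0.\tag{3.2}$$

*Proof.* By Lemma 3.1, the continuous seminorm $|\theta|_*=\|\mathcal T\theta\|_W+\sum_i|\mathcal T\theta(z_i)|$ is at most some $R$ on the sublevel set $\{\mathcal L\le\max_P\mathcal L(0,\cdot)\}$. By (H1) and $W\subset L^6$, the first two derivatives of $\mathcal L$ are bounded on the convex set $\{|\theta|_*\le R+1\}\times P$. For small $\eta$, a step from the sublevel set stays in this convex set and satisfies
$$\mathcal L_{k+1}\le\mathcal L_k+\langle\nabla\mathcal L(\Theta_k),\Theta_{k+1}-\Theta_k\rangle+D_k^2/(2\eta).$$
The defining property of the projection gives
$$2\eta\langle\nabla\mathcal L(\Theta_k),\Theta_{k+1}-\Theta^*\rangle\le\|\Theta_k-\Theta^*\|^2-\|\Theta_{k+1}-\Theta^*\|^2-D_k^2.$$
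These two inequalities give (3.1). Taking $\Theta^*=\Theta_k$ gives the first part of (3.2), so the iterates remain in the sublevel set. The second part follows by Cauchy–Schwarz. ∎

From now on $\eta\le\eta_0$. The next lemma identifies the frequencies that weights of size $e^{\Lambda/2}$ can resolve. Fix $\varepsilon\in(0,\frac12)$ and set
$$N_\pm=\Lambda^{1\pm\varepsilon}\ \text{ in case (A)},\qquad N_\pm=(1\pm\varepsilon)\Lambda^{1/\beta}\ \text{ in case (B)}.$$
A *Gevrey cutoff* is a compactly supported function $0\le\chi\le1$ that belongs to every Gevrey class of order greater than one. Such cutoffs can be chosen equal to one near any compact set and supported in any neighborhood of it [21, §1.4].

**Lemma 3.3.**

(a) There is a linear map $S=S_\Lambda:L^2(\mathbb R^{d+1};\mathbb R)\to\mathcal H$ such that
$$\|\mathcal T_0S\psi-\psi\|_{C^2(\bar Q)}+e^{-\Lambda/2}\|S\psi\|=O(\Lambda^{-\infty}).$$
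This holds uniformly for $L^2$-bounded $\psi$ with spectrum in $\{|\zeta|\le N_-\}$, and uniformly on bounded subsets of $C_c^\infty$.

(b) Let $\chi$ be a Gevrey cutoff supported in $Q$. Uniformly for $\|\theta\|\le e^{\Lambda/2}$,
$$\int_{|\zeta|>N_+}|\widehat{\chi\mathcal T_0\theta}|\,d\zeta=O(\Lambda^{-\infty}).$$

(c) The distance in $C^2(\bar Q)$ from $\mathcal T_0\theta$ to the polynomials of degree at most $J$ is at most $C\|\theta\|e^{-cJ^\beta}$.

*Proof.* In (a), we let $S$ first truncate the spectrum to $|\zeta|\le N_-$. On bounded subsets of $C_c^\infty$ this causes an error $O(\Lambda^{-\infty})$, so it suffices to treat band-limited $\psi$.

*Case (A).* Let $J=\lceil C_0N_-\rceil$ with $C_0$ large. We have $\|\partial^\alpha\psi\|_\infty\le CN_-^{|\alpha|+(d+1)/2}$. Hence the Taylor polynomial of $\psi$ of degree $J$ has error at most $Ce^{-J}$ in $C^2(\bar Q)$, and its coefficients have absolute sum at most $C^J$. It remains to approximate the monomials $z^\alpha$ with $|\alpha|\le J$.

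Choose $\nu=(\alpha,0)$ or $(\alpha,1)$ so that $|\nu|$ is odd. Then
$$\partial_w^\nu\sigma(w\cdot\bar z)\big|_{w=0}=\sigma^{(|\nu|)}(0)\,z^\alpha,\qquad|\sigma^{(|\nu|)}(0)|\ge2^{-J-2}.$$
Indeed, the odd derivatives of $\sin$ and $\tanh$ at $0$ are nonzero integers, and the sigmoid is $\frac12+\frac12\tanh(s/2)$.

By expansion in Legendre polynomials, the coefficients of a polynomial $h$ of degree at most $2J+2$ are bounded by $C^J\|h\|_{L^2([-1,1]^{d+2})}$. So there is a function $q_\nu$ on this cube with $\int q_\nu h=\partial^\nu h(0)$ for all such $h$, and $\|q_\nu\|_{L^2}\le C^J(J+1)!$. The map $w\mapsto\sigma(w\cdot\bar z)\in C^2(\bar Q)$ is holomorphic near $0$. With $\delta=J^{-2}$, we obtain
$$\Big\|\delta^{-|\nu|}\!\int q_\nu(s)\sigma(\delta s\cdot\bar z)\,ds-\sigma^{(|\nu|)}(0)z^\alpha\Big\|_{C^2}\le C^J(J+1)!\,\delta^{J+2}\le(C/J)^J.$$
The integral term equals $\mathcal T_0\theta$ for some $\theta$ with $\|\theta\|\le J^{CJ}$. Since $J\log J=o(\Lambda)$, this proves (a).

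The function $\mathcal T_0\theta$ is holomorphic and bounded by $C\|\theta\|$ on a fixed complex neighborhood of a box containing $\bar Q$. Chebyshev expansion gives (c). It also follows that $|\widehat{\chi\mathcal T_0\theta}(\zeta)|\le C_s\|\theta\|e^{-|\zeta|^s}$ for every $s<1$. Choosing $s(1+\varepsilon)>1$ gives (b).

*Case (B).* Write $\psi(z)=\int\big(\alpha_1(w')\sin(w'\cdot z)+\alpha_2(w')\cos(w'\cdot z)\big)dw'$ by Fourier inversion. Let the first component of $\theta$ be $2(\alpha_1\cos w_0+\alpha_2\sin w_0)/\rho$, and let the others vanish. Then
$$\mathcal T_0\theta=\psi,\qquad\|\theta\|^2\le C\int|\hat\psi|^2e^{|\zeta|^\beta}d\zeta,\tag{3.3}$$
which proves (a).

The Fourier transform of $\chi\Phi(\cdot,w)$ is bounded by $C\sum_\pm e^{-|\zeta\pm w'|^\beta}$. Cauchy–Schwarz and $|\zeta|^\beta\le|\zeta\pm w'|^\beta+|w'|^\beta$ give $|\widehat{\chi\mathcal T_0\theta}|\le C\|\theta\|e^{-|\zeta|^\beta/2}$. This proves (b).

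For (c), replace $\Phi(\cdot,w)$ by its Taylor polynomial when $|w'|\le cJ$, with error $Ce^{-J}$. The remaining frequencies contribute at most $C\|\theta\|e^{-c'J^\beta}$ by Cauchy–Schwarz. ∎

### 3.2. Inverse problem with exact data

Fix $p_*\in P$, put $u_*=u_{p_*}$, and let $y_i=u_*(z_i)$. In this subsection we assume:

**(H3)** $A_p,B_p,g_p$ are affine in $p$, and $u_p\ne u_*$ for all $p\in P'\setminus\{p_*\}$.

Write $L_p=L^{(0)}+\sum_lp_lL^{(l)}$. The functions $L^{(1)}u_*,\dots,L^{(r)}u_*$ are linearly independent. Otherwise $L_pu_*=0$ for some $p\ne p_*$ near $p_*$, and Lemma 3.1 would give $u_p=u_*$.

**Definition 3.1.** The points $z_1,\dots,z_n$ are *well spread* if every ball of radius $n^{-1/20}$ centered in $\bar Q$ contains at least $n^{3/4}$ of them.

For independent uniform points, each such ball has expected count at least $cn^{4/5}$. By Chernoff's bound and a covering argument, they are almost surely well spread for all large $n$.

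**Lemma 3.4.** There is $\kappa\ge1$ such that the following holds for large $\Lambda$, large $n$ and well-spread points, with constants independent of $n$ and of the points. If $\|\theta\|\le e^\Lambda$, $u=\mathcal T\theta$ and $p\in P'$, then
$$\|u-u_p\|_{C^2}\le C\Lambda^\kappa\|u-u_p\|_{L^2}+C\Lambda^{-1}|p-p_*|+O(\Lambda^{-\infty}),\tag{3.4}$$
$$|p-p_*|\le C\max_i|u_p(z_i)-u_*(z_i)|.\tag{3.5}$$
If also $\mathcal L(\theta,p)\le1$, then
$$\|u-u_*\|_{C^2}+|p-p_*|\le C\Lambda^\kappa\sqrt{\mathcal L(\theta,p)}+O(\Lambda^{-\infty}).\tag{3.6}$$
If $u_*\in\mathcal T\mathcal H$, the terms $O(\Lambda^{-\infty})$ are $O(e^{-\Lambda})$.

*Proof.* The domain $Q$ satisfies a uniform cone condition. Markov's inequality on convex bodies [22] therefore gives $\|\nabla h\|_{L^\infty(Q)}\le CJ^2\|h\|_{L^\infty(Q)}$ for polynomials $h$ of degree at most $J$. Consequently $|h|\ge\frac12\|h\|_\infty$ on some ball in $Q$ of radius $cJ^{-2}$, at distance at least $cJ^{-2}$ from $\partial Q$. Since $b\ge c\operatorname{dist}(\cdot,\partial\Omega)^d$, there is a fixed $\kappa_0$ with
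$$\|bh\|_{C^2}\le CJ^{\kappa_0}\|bh\|_{L^2}.$$
Take $J=\lceil\Lambda^{2/\beta}\rceil$, and approximate the three terms of
$$(u-u_p)/b=\mathcal T_0\theta-\varphi_{p_*}-(\varphi_p-\varphi_{p_*})$$
by polynomials of degree $J$. By Lemma 3.3(c) and smoothness, the $C^2$ errors are $O(e^{\Lambda-c\Lambda^2})$, $O(\Lambda^{-\infty})$ and $|p-p_*|\,O(\Lambda^{-\infty})$. The second is $O(e^{-c\Lambda^2})$ if $u_*\in\mathcal T\mathcal H$. This proves (3.4).

The functions $v_p=(u_p-u_*)/|p-p_*|$ are bounded in $C^3$. Their $C^2$ norms are bounded below, because linear independence gives
$$c|p-p_*|\le\|L_pu_*\|_{L^2}=\|L_pu_*-L_pu_p\|_{L^2}\le C\|u_p-u_*\|_{C^2}.$$
By compactness, $\|v_p\|_\infty\ge c'>0$. The $v_p$ are uniformly Lipschitz, so $\max_i|v_p(z_i)|\ge c'/2$ for large $n$. This is (3.5).

Finally, (3.5) gives $|p-p_*|\le C(\sqrt{\mathcal L}+\|u-u_p\|_\infty)$. Insert (3.4), apply Lemma 3.1, and absorb the term $C\Lambda^{-1}|p-p_*|$. With $\|u_p-u_*\|_{C^2}\le C|p-p_*|$, this gives (3.6). ∎

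**Theorem 3.1 (global recovery).** Assume (H1)–(H3). There is $n_0$ such that, for any $n\ge n_0$ well-spread exact observations, any $\eta\le\eta_0$ and any $p_0\in P$,
$$\|u_k-u_*\|_{C^2(\bar Q)}+|p_k-p_*|=O\big((\log k)^{-K}\big)\quad\text{for every }K.$$
If $u_*\in\mathcal T\mathcal H$, this error is $O(k^{-1/2}(\log k)^\kappa)$, and $\mathcal L_k=o(1/k)$.

*Proof.* In Steps 1–3, all constants are independent of $n$, of the points, of $\eta$ and of $p_0$. Note that $\mathcal L_0\le Cn$.

*Step 1: a sufficient condition for progress.* At an iterate $(\theta,p)$, put $u=\mathcal T\theta$, $e=u-u_*$, $q=p-p_*$ and $E=\|e\|_{C^2}$. Since $F(u_*,p_*)=0$, we have $F'(u,p)(e,q)=F(u,p)+(\mathcal R,0,0)$, where
$$\mathcal R=\partial_ug_p(u)e-g_p(u)+g_p(u_*)+\sum_lq_l\big(L^{(l)}u-L^{(l)}u_*\big).$$
By (H1),
$$\|\mathcal R\|_{L^2}\le CE(1+E^2),\qquad\text{and}\qquad\|\mathcal R\|_{L^2}\le CE(E+|q|)\ \text{ if }E\le1.\tag{3.7}$$
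For $j\ge0$ set $\Lambda_j=2^jn^{1/(40\kappa)}$ and $k_j=\lceil e^{\Lambda_j}/\eta\rceil$, and set $k_{-1}=0$. Since $n\le\Lambda_j^{40\kappa}$, powers of $n$ can be absorbed into $O(\Lambda_j^{-\infty})$. By (3.2), for large $n$,
$$\|\theta_k\|^2\le Cne^{\Lambda_j}\le e^{2\Lambda_j}\qquad(k\le k_j).$$
So Lemma 3.4 applies to these iterates with $\Lambda=\Lambda_j$. Lemma 3.3(a), with $\Lambda=\Lambda_j/2$, provides $\theta^*$ such that $\|\theta^*\|\le e^{\Lambda_j/4}$ and $\|\mathcal T\theta^*-u_*\|_{C^2}=O(\Lambda_j^{-\infty})$. Let $\Theta^*=(\theta^*,p_*)$.

Suppose that all iterates with $k_{j-1}\le k<k_j$ satisfy
$$E^2\le C\sqrt n,\qquad\|\mathcal R\|_{L^2}\le\tfrac14\sqrt{\mathcal L_k}+O(\Lambda_j^{-\infty}).\tag{3.8}$$
Then $\|\partial_uF(u,p)(u_*-\mathcal T\theta^*)\|=O(\Lambda_j^{-\infty})$, and
$$\langle\nabla\mathcal L(\Theta_k),\Theta_k-\Theta^*\rangle=2\big\langle F,\ F+(\mathcal R,0,0)+\partial_uF(u,p)(u_*-\mathcal T\theta^*)\big\rangle\ge\mathcal L_k-O(\Lambda_j^{-\infty}).$$
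By (3.1),
$$2\eta\big(\mathcal L_{k+1}-O(\Lambda_j^{-\infty})\big)\le\|\Theta_k-\Theta^*\|^2-\|\Theta_{k+1}-\Theta^*\|^2.\tag{3.9}$$
Sum over $k_{j-1}\le k<k_j$. The loss is monotone, $\|\Theta_{k_{j-1}}-\Theta^*\|^2\le Cne^{\Lambda_j/2}$, and $2\eta(k_j-k_{j-1})\ge e^{\Lambda_j}$. Hence
$$\mathcal L_{k_j}=O(\Lambda_j^{-\infty}).\tag{3.10}$$
We now verify (3.8) for every $j$, with constants independent of $j$.

*Step 2: the stage $j=0$.* Every ball in Definition 3.1 contains a point with $|e(z_i)|\le n^{-3/8}\sqrt{\mathcal L_k}$. Thus
$$\|e\|_\infty\le n^{-3/8}\sqrt{\mathcal L_k}+Cn^{-1/20}E.$$
Insert this in (3.4), taken at the parameter $p_*$. Since $\Lambda_0^\kappa=n^{1/40}$, the term containing $E$ can be absorbed for large $n$, and
$$E\le Cn^{-7/20}\sqrt{\mathcal L_k}+O(\Lambda_0^{-\infty})\le Cn^{3/20}.$$
The first bound in (3.7) now gives $\|\mathcal R\|\le Cn^{-1/20}\sqrt{\mathcal L_k}+O(\Lambda_0^{-\infty})$. So (3.8) holds for large $n$, however far $p_k$ is from $p_*$.

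*Step 3: the stages $j\ge1$.* For large $n$, (3.10) at stage $j-1$ gives $\mathcal L_k\le\Lambda_{j-1}^{-5\kappa}$ for all $k\ge k_{j-1}$. We use only this bound from the previous stage. By (3.6), $E\le1$ during stage $j$. The second bound in (3.7) then gives
$$\|\mathcal R\|\le C\Lambda_j^{2\kappa}\mathcal L_k+O(\Lambda_j^{-\infty})\le C\Lambda_j^{-\kappa/2}\sqrt{\mathcal L_k}+O(\Lambda_j^{-\infty}).$$
This is (3.8). Hence (3.10) holds for all $j$, and (3.6) gives the first assertion.

*Step 4: the case $u_*=\mathcal T\theta^*$.* For large $k$, apply (3.6) with $\Lambda=2\log k$:
$$E+|q|\le C(\log k)^\kappa\sqrt{\mathcal L_k}+Ck^{-2}.$$
We already know that $E(\log k)^\kappa\to0$. So (3.7) gives $\|\mathcal R\|\le\frac14\sqrt{\mathcal L_k}+Ck^{-2}$ for large $k$. Then (3.9) holds with this fixed $\theta^*$ and with summable errors. Therefore $\sum_k\mathcal L_k<\infty$, and monotonicity gives $\mathcal L_k=o(1/k)$. The last display gives the stated rate. ∎

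**Remark 3.1.** The number $n_0$ does not depend on the accuracy sought. In case (B), $u_*\in\mathcal T\mathcal H$ whenever $u_*/b$ is real analytic near $\bar Q$. To see this, multiply by a Gevrey cutoff and use (3.3).

### 3.3. Inverse problem with arbitrary data

We now drop (H3) and allow any $n\ge1$ and any values $y_i$. Throughout this subsection, **either $d=2$, or $d=3$ and the network is of type (B)**. Define
$$\gamma(\Lambda)=\frac{8\pi\beta}{\log\Lambda}\quad(d=2),\qquad\gamma(\Lambda)=2\sqrt2\,\pi^2\Lambda^{-1/(2\beta)}\quad(d=3),$$
$$e_i(p)=y_i-u_p(z_i),\qquad\Psi(p)=\sum_{i=1}^n\sqrt{\det A_p(z_i)}\;e_i(p)^2 .$$
We write $\gamma=\gamma(\Lambda)$ and $\lambda=e^{-\Lambda}$. The points $z_i$ are fixed. The estimates in the next three lemmas are uniform for $p\in P'$ and for $y$ in bounded sets.

**Definition 3.2.** A point $p\in P$ is *critical* if $\nabla\Psi(p)\cdot(q-p)\ge0$ for all $q\in P$.

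By Sard's theorem on each face of $P$, the critical values form a null set.

We first construct the cheapest spike that the network can place at a point. Let $\zeta=(\tau,\xi)$ and $\ell(\zeta)=i\tau+1+A\xi\cdot\xi$, where $A$ lies in a compact set of positive definite matrices. Let $0\le\omega\le1$ be smooth and radial, equal to one for $|\zeta|\le1$ and zero for $|\zeta|\ge1+\varepsilon$. For $N=N_+$ or $N=N_-/(1+\varepsilon)$, define
$$G(z)=(2\pi)^{-d-1}\int e^{i\zeta\cdot z}\,\frac{\omega(\zeta/N)}{|\ell(\zeta)|^2}\,d\zeta,\qquad V=G(0).$$

**Lemma 3.5.** As $\Lambda\to\infty$, we have $1/V=(1+O(\varepsilon)+o(1))\,\gamma\sqrt{\det A}$. In $L^2(\mathbb R^{d+1})$,
$$\|\ell(D)G\|^2\le V,\qquad\|\partial_tG\|^2+\|D_x^2G\|^2\le CV,\qquad\|G\|+\|\nabla_xG\|\le C.$$
Outside any neighborhood of $0$, $G$ and its derivatives are bounded and rapidly decreasing, uniformly in $N$.

*Proof.* As $|\tau|\to\infty$, scaling gives
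$$\int|\ell|^{-2}d\xi\sim\frac{I_d\,|\tau|^{d/2-2}}{\sqrt{\det A}},\qquad I_d=\int_{\mathbb R^d}\frac{d\xi}{1+|\xi|^4},\qquad I_2=\frac{\pi^2}2,\quad I_3=\sqrt2\,\pi^2.$$
The cutoff vanishes for $|\tau|\ge(1+\varepsilon)N$, and equals one when $|\tau|\le(1-\varepsilon)N$ and $|\xi|\le\varepsilon N$. The region $|\tau|\le N$, $|\xi|>\varepsilon N$ contributes $O_\varepsilon(1)$. Up to a factor $1+O(\varepsilon)+o(1)$, the quantity $V\sqrt{\det A}$ therefore equals $\log N/(8\pi)$ for $d=2$ and $\sqrt N/(2\sqrt2\pi^2)$ for $d=3$. This is the first claim.

The $L^2$ bounds follow from Plancherel's theorem, from $1+|\tau|+|\xi|^2\le C|\ell|$, and from $\int|\ell|^{-3}d\zeta<\infty$. Finally,
$$\big|\partial_\zeta^\alpha\big(\omega(\zeta/N)|\ell|^{-2}\big)\big|\le C_\alpha(1+|\zeta|)^{-2-|\alpha|/2}$$
uniformly in $N$. Repeated integration by parts gives the last claim. ∎

**Lemma 3.6.** As $\Lambda\to\infty$,
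$$\inf_{\theta\in\mathcal H}\big(\mathcal L(\theta,p)+\lambda\|\theta\|^2\big)=\gamma\Psi(p)+o(\gamma).$$

*Proof.* Let $\ell_i,G_i,V_i$ correspond to $A=A_p(z_i)$, and put $r_i=\ell_i(D)G_i(\cdot-z_i)$. We prove both bounds up to $O(\varepsilon)\gamma$. This suffices, since $\varepsilon$ is arbitrary.

*Upper bound.* Take $N=N_-/(1+\varepsilon)$, and set
$$\vartheta_i=\frac{S[G_i(\cdot-z_i)]}{b(x_i)V_i},\qquad\psi_i=\mathcal T\vartheta_i,\qquad U(q)=S\varphi_q+\sum_ie_i(q)\vartheta_i\quad(q\in P').\tag{3.11}$$
By Lemma 3.3(a), $\psi_i=b\,G_i(\cdot-z_i)/(b(x_i)V_i)+O(\Lambda^{-\infty})$ in $C^2$. Lemma 3.5 then gives
$$\|\psi_i\|_W=O(\sqrt\gamma),\qquad\|\psi_i\|_{L^2}+\|\psi_i(0)\|_{H^1}+|\psi_i(z_j)-\delta_{ij}|=O(\gamma).\tag{3.12}$$
The difference $M_p\psi_i-r_i/V_i$ consists of terms that are $O(\gamma)$ in $L^2$, and of the terms $\partial_tG_i/V_i$ and $D_x^2G_i/V_i$ multiplied by coefficients that vanish at $z_i$. Splitting at distance $\delta$ from $z_i$ bounds its norm by $C\delta\sqrt\gamma+C_\delta\gamma$. So it is $o(\sqrt\gamma)$.

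The reaction term changes by $O(\gamma)$ in $L^2$ when $u_p$ is replaced by $\mathcal TU(p)$. Hence
$$L_p\mathcal TU(p)=\sum_ie_i(p)\,r_i/V_i+o(\sqrt\gamma)\quad\text{in }L^2(Q).$$
For $i\ne j$, Lemma 3.5 gives $\int|r_ir_j|=O(\gamma^{-1/2})$, so the cross terms in the squared norm are $o(\gamma)$. The initial and observation losses are $O(\gamma^2)$ by (3.12), and $\lambda\|U(p)\|^2=O(\Lambda^{-\infty})$. The infimum is therefore at most $\sum_ie_i^2/V_i+o(\gamma)$.

*Lower bound.* Take $N=N_+$. We may assume that $\mathcal L(\theta,p)+\lambda\|\theta\|^2\le C\gamma$. Put $u=\mathcal T\theta$ and $v=u-u_p$. Then $\|\theta\|\le e^{\Lambda/2}$, $\|v\|_W\le C\sqrt\gamma$ and $v(z_i)=e_i+o(1)$.

Choose Gevrey cutoffs $\chi_i$ with disjoint supports in $Q$, equal to one near $z_i$. Put
$$v_i=\chi_i\,\frac{b(x_i)}{b}\,v=b(x_i)\,\chi_i\,(\mathcal T_0\theta-\varphi_p).$$
By Plancherel's theorem and Lemma 3.3(b),
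$$\langle\ell_i(D)v_i,r_i\rangle=(2\pi)^{-d-1}\int e^{i\zeta\cdot z_i}\omega(\zeta/N)\hat v_i\,d\zeta=v(z_i)+o(1).$$
On $Q$ we have the pointwise bound
$$|\ell_i(D)v_i-\chi_iL_pu|\le C\big(|z-z_i|(|\partial_tv|+|D_x^2v|)+|v|+|\nabla_xv|+|v|^3\big).$$
The right side is $O(\sqrt\gamma)$ in $L^2(Q)$. On the ball of radius $\delta$ about $z_i$, its norm is at most $C\sqrt{\delta\gamma}+C\gamma^{3/2}$, because $W\subset L^\infty_tH^1_x$. Its pairing with $|r_i|$ is thus at most $C\sqrt\delta+C_\delta\sqrt\gamma$. Since $\delta$ is arbitrary,
$$|e_i|\le\sqrt{V_i}\,\|\chi_iL_pu\|_{L^2}+o(1).$$
Squaring and summing gives $\mathcal L\ge\sum_ie_i^2/V_i-o(\gamma)$. ∎

**Remark 3.2.** In particular, $\inf_\theta\mathcal L(\theta,p)=0$ for every $p$. The functions $\mathcal T\theta$ are $C^2$ limits of finite networks. So in this setting the parameter convergence stated in [1, Theorem 3.4] fails for general minimizing sequences.

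The training uses no penalty. To compare it with Lemma 3.6, we introduce the defect
$$\Delta=\lambda\|\theta\|^2+\lambda^{-1}\|\nabla_\theta\mathcal L(\theta,p)\|^2.$$

**Lemma 3.7.** Let $\Lambda\to\infty$, and let $(\theta,p)\in\mathcal H\times P$ vary with $\Lambda$ so that $\mathcal L=\mathcal L(\theta,p)$ stays bounded. Put $u=\mathcal T\theta$.

(a) $\mathcal L\le\gamma\Psi(p)+o(\gamma)+\Delta+C\sqrt{\mathcal L}\,\big(\gamma+\|u-u_p\|_{L^6}^2\big)$.

(b) If $\mathcal L\to0$, then $|\mathcal L-\gamma\Psi(p)|\le2\Delta+o(\gamma)$.

(c) If $\mathcal L\to0$ and $\Delta=o(\gamma)$, then $\nabla_p\mathcal L=\gamma\nabla\Psi(p)+o(\gamma)$.

*Proof.* (a) Let $\tilde\theta$ attain the infimum in Lemma 3.6 up to $o(\gamma)$, and put $\tilde u=\mathcal T\tilde\theta$. By (H1),
$$F(\tilde u,p)-F(u,p)=\partial_uF(u,p)(\tilde u-u)+O(\|\tilde u-u\|_{L^6}^2).$$
Convexity of the squared norm gives
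$$\mathcal L\le\mathcal L(\tilde\theta,p)+\|\nabla_\theta\mathcal L\|\big(\|\theta\|+\|\tilde\theta\|\big)+C\sqrt{\mathcal L}\,\|\tilde u-u\|_{L^6}^2.$$
The middle term is at most $\lambda\|\tilde\theta\|^2+\Delta$. Also $\|\tilde u-u_p\|_{L^6}^2\le C\gamma$ by Lemma 3.1.

(b) By Lemma 3.1, the last term in (a) is $o(\gamma+\mathcal L)$. This gives the upper bound. The lower bound follows from Lemma 3.6.

(c) Take $U$ from (3.11), with $\varepsilon=\frac14$ and with the spikes built at $p$. Set
$$\theta(q)=\theta+U(q)-U(p),\qquad v(q)=\mathcal T\theta(q)-u_q,\qquad h(q)=\mathcal L(\theta(q),q)+\lambda\|\theta(q)\|^2.$$
By (b), Lemma 3.1 and (3.12), $v(q)$ and its first two $q$-derivatives are $O(\sqrt\gamma)$ in $W$. The same bound holds for $\sqrt\lambda\,\theta(q)$ and for the misfits $\mathcal T\theta(q)(z_i)-y_i$. It also holds in $L^2$ for the residual
$$L_q\mathcal T\theta(q)=M_qv+v\int_0^1\partial_ug_q(u_q+sv)\,ds.$$
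Indeed, by (H1), the last term and its first two derivatives are bounded by sums of products of one to three factors among $|v|,|\partial_qv|,|\partial_q^2v|$. It follows that $|\nabla^2h|\le C\gamma$ on $P'$.

By Lemma 3.6, $h\ge\gamma\Psi-o(\gamma)$ on $P'$. By (b), $h(p)=\gamma\Psi(p)+o(\gamma)$. Taylor expansion at distance $\delta$ from $p$, in every direction, gives
$$|\nabla h(p)/\gamma-\nabla\Psi(p)|\le C\delta+o(1)/\delta.$$
So $\nabla h(p)=\gamma\nabla\Psi(p)+o(\gamma)$. Finally,
$$|\nabla h(p)-\nabla_p\mathcal L|=|\langle\nabla_\theta\mathcal L+2\lambda\theta,\partial_qU(p)\rangle|\le C\sqrt{\Delta}\,\sqrt\lambda\,\|\partial_qU(p)\|=o(\gamma).\qquad∎$$

**Theorem 3.2 (selection).** Assume (H1) and (H2), and let $d=2$, or $d=3$ with a network of type (B). For any observations, any $\eta\le\eta_0$ and any $p_0\in P$, there is a critical value $\Psi_\infty$ of $\Psi$ with the following properties.

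(i) $\mathcal L_k/\gamma(\log k)\to\Psi_\infty$. In particular, $u_k(z_i)\to y_i$ for each $i$, and $\|u_k-u_{p_k}\|_W\to0$.

(ii) There is a set $\mathcal K\subset\mathbb N$ of density one such that every limit point of $(p_k)_{k\in\mathcal K}$ is critical and has value $\Psi_\infty$.

(iii) If one of these limit points is a strict local minimizer of $\Psi$ on $P$, then the whole sequence $p_k$ converges to it. This applies whenever $\Psi$ has only one critical point.

*Proof.* *Step 1: a dyadic energy.* Let $I_j=[2^j,2^{j+1})\cap\mathbb N$. On $I_j$ we use $\lambda=2^{-j}$ and $\gamma_j=\gamma(j\log2)$. Note that $\gamma_{j-1}/\gamma_j\to1$. Define
$$\delta_j=\mathcal L_{2^j}-\mathcal L_{2^{j+1}},\qquad\varrho_{-1}=1,\quad\varrho_j=2^{-1/2}\varrho_{j-1}+\delta_j,\qquad\mathcal E_j=\mathcal L_{2^{j+1}}+\tfrac12\varrho_j.$$
Then $\varrho_j\to0$, and $|\mathcal E_j-\mathcal L_k|\le\varrho_j$ for $k\in I_j$. Moreover
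$$\mathcal E_{j-1}-\mathcal E_j=\tfrac12\big(\delta_j+(1-2^{-1/2})\varrho_{j-1}\big)\ge\varrho_j/8.\tag{3.13}$$
By (3.2), $\sum_{k\in I_j}D_k^2\le2\eta\delta_j$. Two applications of Cauchy–Schwarz give, for $k\in I_j$,
$$2^{-j}\|\theta_k\|^2\le C\Big(2^{-j/2}+\sum_{i\le j}2^{-(j-i)/2}\sqrt{\delta_i}\Big)^2\le C\varrho_j.$$
The defect at step $k\in I_j$ thus satisfies
$$\Delta_k\le C(\varrho_j+2^jD_k^2).\tag{3.14}$$
Let $k(j)$ minimize $D_k$ on $I_j$. Then $2^jD_{k(j)}^2+\Delta_{k(j)}\le C\varrho_j$.

*Step 2: the loss tends to zero.* Along a subsequence of $k(j)$, we have $p_k\to\bar p$ and $u_k(z_i)-y_i\to m_i$, and $u_k\to\bar u$ weakly in $W$ and strongly in $L^6$. Since $\nabla_\theta\mathcal L\to0$, every $v\in\mathcal T\mathcal H$ satisfies
$$\langle L_{\bar p}\bar u,\ M_{\bar p}v+\partial_ug_{\bar p}(\bar u)v\rangle_{L^2}+\langle\bar u(0)-f,v(0)\rangle_{H^1}+\sum_im_iv(z_i)=0.$$
Testing with the spikes (3.12) and letting $\Lambda\to\infty$ gives $m_i=0$. By Lemma 3.3(a), $\mathcal T\mathcal H$ is dense in $W$. The surjectivity in Lemma 3.1 now gives $Loss_{Forward}(\bar u,\bar p)=0$, so $\bar u=u_{\bar p}$. By Lemma 3.7(a), $\mathcal L_k\to0$ along the subsequence. By monotonicity, $\mathcal L_k\to0$.

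*Step 3: convergence of $X_j=\mathcal E_j/\gamma_j$.* Lemma 3.7(b) at $k(j)$ and (3.13) give $\mathcal E_j\le C\gamma_j+C(\mathcal E_{j-1}-\mathcal E_j)$. Thus
$$X_j\le\frac C{C+1}\Big(1+\frac{\gamma_{j-1}}{\gamma_j}X_{j-1}\Big),$$
and $X_j$ is bounded. Inequality (3.13) also gives
$$X_j+\frac{\varrho_j}{8\gamma_j}\le\frac{\gamma_{j-1}}{\gamma_j}X_{j-1}.\tag{3.15}$$
We use the following fact.

(∗) *Along any sequence $k\in I_j$, $j\to\infty$, with $X_j\to s$ and $\varrho_j+2^jD_k^2=o(\gamma_j)$, every limit point of $p_k$ is critical and has value $s$.*

Indeed, $\mathcal L_k/\gamma_j\to s$, and $\Delta_k=o(\gamma_j)$ by (3.14). Lemma 3.7 gives $\Psi(p_k)\to s$ and $\nabla_p\mathcal L(\Theta_k)=\gamma_j(\nabla\Psi(p_k)+o(1))$. The projection satisfies
$$\big(p_{k+1}-p_k+\eta\nabla_p\mathcal L(\Theta_k)\big)\cdot(q-p_{k+1})\ge0\qquad(q\in P).$$
Dividing by $\gamma_j$ and using $D_k/\gamma_j\to0$ proves (∗).

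Suppose that $\liminf X_j<s<\limsup X_j$. Then $X_{j-1}<s\le X_j$ for infinitely many $j$. Along these indices, (3.15) forces $X_j\to s$ and $\varrho_j=o(\gamma_j)$. By (∗) with $k=k(j)$, the number $s$ is a critical value. A whole interval would then consist of critical values, which is impossible. Hence $X_j$ has a limit $\Psi_\infty$, and (3.15) gives $\varrho_j=o(\gamma_j)$ along the full sequence.

*Step 4: conclusion.* Assertion (i) follows from $|\mathcal E_j-\mathcal L_k|\le\varrho_j$ and Lemma 3.1.

Let $\mathcal K$ consist of those $k\in I_j$, for large $j$, with $2^jD_k^2\le\sqrt{\varrho_j\gamma_j}$. The proportion of $I_j$ outside $\mathcal K$ is at most $2\eta\sqrt{\varrho_j/\gamma_j}\to0$. Now (∗) gives (ii), and shows that $\Psi_\infty$ is a critical value.

For every $k\in I_j$, Lemma 3.6 gives $\gamma_j\Psi(p_k)\le\mathcal L_k+C\varrho_j+o(\gamma_j)$. So $\limsup_k\Psi(p_k)\le\Psi_\infty$. Let $\hat p$ be a limit point as in (iii). For small $\delta$, the minimum of $\Psi$ on $\{p\in P:\delta\le|p-\hat p|\le2\delta\}$ exceeds $\Psi_\infty$, so the iterates eventually avoid this shell. They enter the inner ball infinitely often, and their steps tend to zero. Hence they eventually stay in it. ∎

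**Theorem 3.3 (small noise).** Assume the hypotheses of Theorems 3.1 and 3.2. Fix $n\ge n_0$ well-spread points, and put $y_i^*=u_*(z_i)$. Fix a step size that is admissible in Lemma 3.2 for all $|y-y^*|\le1$. There is $\delta>0$ such that, whenever $|y-y^*|\le\delta$, the functional $\Psi$ has a unique global minimizer $\hat p$ on $P$, and for every $p_0\in P$,
$$p_k\to\hat p,\qquad u_k\to u_{\hat p}\ \text{ in }W,\qquad|\hat p-p_*|\le C|y-y^*|.$$

*Proof.* Write $\Psi^y$ to show the dependence on the data. We claim that $\Psi_\infty\to0$ as $y\to y^*$, uniformly in $p_0$.

Otherwise there are runs with $y^l\to y^*$, $p_0^l\to p_0$ and $\Psi_\infty^l\ge s_0>0$. Choose $s\in(0,s_0)$ that is not a critical value of $\Psi^{y^*}$. For the run with data $y^*$ started at $p_0$, Theorems 3.1 and 3.2 give $X_j\to0$. Each $X_j$ depends continuously on $(y,p_0)$. So for every large fixed $j$ we have $X_j^l<s$ when $l$ is large.

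Let $j_l$ be the last index with $X_{j_l-1}^l<s$. Then $j_l\to\infty$ and $X_{j_l}^l\ge s$. By (3.15), $X_{j_l}^l\to s$ and $\varrho_{j_l}^l=o(\gamma_{j_l})$. The estimates behind (∗) are uniform in $y$ and $p_0$, so $s$ is a critical value of $\Psi^{y^*}$. This contradiction proves the claim.

By (3.5), on $P'$ we have
$$\Psi^y(p)\ge c|p-p_*|^2-C|y-y^*|^2,\qquad\Psi^y(p_*)\le C|y-y^*|^2.$$
In particular $\nabla^2\Psi^{y^*}(p_*)$ is positive definite. So for $y$ near $y^*$, the function $\Psi^y$ is strongly convex on a fixed ball about $p_*$. For small $\delta$, this ball contains all global minimizers and all critical points of value $\Psi_\infty$. They therefore coincide in a single strict minimizer $\hat p$. Theorem 3.2 gives the convergence, and the last display gives the error bound. ∎

## 4. Examples

### 4.1. 2D heat equation

Consider $\partial_tu=a\Delta u$ on the unit square with $f=\sin\pi x_1\sin\pi x_2$. Then $u_a=e^{-2\pi^2at}f$, and
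$$\Psi(a)=a\sum_i\big(u_a(z_i)-y_i\big)^2.$$
For all three activations in (A), Theorem 3.2 gives $\mathcal L_k\log\log k\to8\pi\Psi_\infty$.

Let the data be exact. With $s=2\pi^2t_i$, the $i$th term of $\Psi$ is a positive multiple of $a(e^{-sa}-e^{-sa_*})^2$. Its derivative is positive for $a>a_*$. It is negative for $a_*/3<a<a_*$, because $e^{-sa}-e^{-sa_*}\le s(a_*-a)e^{-sa}$. So if $P\subset(a_*/3,\infty)$, a single observation already gives $a_k\to a_*$. For any compact interval $P\subset(0,\infty)$, Theorem 3.1 gives the same conclusion from sufficiently many well-spread observations.

### 4.2. 2D advection–diffusion equation

On the unit disc, with polar coordinates $(r,\phi)$, consider
$$\partial_tu-\Delta u+p\,\partial_\phi u=0,\qquad u_p=e^{-\nu^2t}J_1(\nu r)\cos(\phi-pt),$$
where $\nu$ is the first positive zero of the Bessel function $J_1$. Hypotheses (H1)–(H3) hold. Since $\det A=1$, the functional $\Psi$ is the classical least-squares misfit.

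Take exact data at independent uniform points, and put $q=p-p_*$. Almost surely, $\Psi/n$ converges uniformly on $P$ to a positive multiple of
$$\int_0^Te^{-2\nu^2t}(1-\cos qt)\,dt=C_1-e^{-2\nu^2T}\,\frac{\sin qT}q+O(q^{-2}).$$
For large integers $l$, the value at $qT=\frac\pi2+2\pi l$ is below the values at $qT=\frac\pi2+2\pi l\pm\pi$. So if $P$ is a sufficiently long interval about $p_*$, then $\Psi$ has spurious local minima for all large $n$. The gradient flow of $\Psi$, which is the two-step method, is trapped when started near one of them. By Theorem 3.1, joint training on the same data converges to $p_*$ from every initial guess.

### 4.3. Allen–Cahn equation

Consider $\partial_tu=p_1\Delta u+p_2(u-u^3)$ on a smooth domain, with $P'\subset(0,\infty)^2$ and $0\ne f\in C_c^\infty(\Omega)$. Hypothesis (H1) holds. All compatibility conditions are satisfied, so (H2) holds as well. The functions $\Delta f$ and $f-f^3$ are linearly independent, by unique continuation and because $f-f^3\not\equiv0$. This gives (H3). Theorem 3.1 therefore recovers the solution and both coefficients of this nonlinear equation.

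## 5. Conclusion

For semilinear parabolic equations with identifiable affine parameters, joint training of a wide network solves the forward–inverse problem from finitely many observations and from any initial guess. It succeeds in cases where descent on the classical misfit fails. For arbitrary data, the infimum of the loss carries no information about the parameters, and the training dynamics select them through the functional $\Psi$.

The results have limits. They concern one hidden layer in the wide limit, exact integrals, an $H^1$ initial penalty and smooth solutions. The threshold $n_0$ is not explicit, and the recovery rate is polynomial only under the additional assumption $u_*\in\mathcal T\mathcal H$. In three dimensions, the selection theorem is proved only for networks of type (B). Two natural next problems are training outside the linearized regime and the hyperbolic equations of [1], for which the estimate of Lemma 3.1 is not available.
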